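# One-Pass k-means With Few Facilities: The Optimal Factor Is Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to cluster a large dataset is to read it once, gather the points into κ groups, and run a batch k-means algorithm on the weighted centers of mass of the groups. We determine how much this loses in Euclidean space. We give a polynomial-time one-pass algorithm that uses k times polylogarithmically many groups, which can be merged into k clusters of cost at most 3+ε times the optimum. No algorithm with $k^{1+o(1)}$ groups achieves a constant below 3, regardless of its running time. Minimizing the cost of the groups themselves does not reach this bound: even an optimal κ-means solution can lose a factor of $2+\sqrt2$. Our algorithm instead displaces each point before assigning it, so as to cancel the effect of bias in the summary. We also show that $k^A$ groups give factor $1+\Theta(1/\sqrt A)$. Thus, up to logarithmic factors, $k^{\Theta(1/\varepsilon^2)}$ groups are necessary and sufficient for factor 1+ε.

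## 1 Introduction

We study streaming algorithms for Euclidean k-means that summarize the data by a small set of weighted facilities. The input is a sequence of n points, to be split into at most k clusters. The *cost* of a partition is the sum of the squared distances from the points to the centers of mass of their parts. We write OPT for the least cost of a partition into at most k parts.

Many algorithms for large inputs have two stages. The first reads the stream and maintains a partition of the points seen so far into at most κ *groups*. A new point starts a group or joins one, and groups may be merged but never split. Each group is stored as a *facility*, which is its center of mass weighted by its size. The second stage merges the groups into k clusters by running a batch algorithm on the facilities. We call such a method a *merging algorithm*. It determines a cluster for every point without a second look at the data.

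The final partition Π into groups can be measured in two ways. Its *service cost* is cost(Π). Its *value* val(Π) is the least cost of a partition into at most k clusters, each of which is a union of groups. By the center-of-mass identity,

$$\mathrm{val}(\Pi)=\mathrm{cost}(\Pi)+(\text{optimum }k\text{-means cost of the weighted facilities}).\tag{1}$$

A batch α-approximation therefore returns a clustering of cost at most α·val(Π), and no batch algorithm can do better than val(Π). The ratio val(Π)/OPT is exactly the loss due to the streaming stage.

Our starting point is the work of Shindler, Wong, and Meyerson [22]. They run online facility location with a growing facility cost and keep κ = Θ(k log n) facilities. With parallel runs, they report a service cost approaching 4·OPT. They note that κ trades off against accuracy, and they argue from low service cost that the facilities are a good sketch of the data.

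This leaves two questions. How good can such a sketch be for a given κ? And is service cost the right thing to minimize? The direct bound, inequality (2) below, turns service cost 4·OPT into value 13·OPT. Even service cost OPT gives only 5·OPT.

### 1.1 Our Contributions

We show that the best possible ratio with a near-linear number of facilities is **exactly 3**. Theorem 1 attains 3+ε in one pass, for any arrival order and dimension, with k times polylogarithmically many groups. Theorem 2 rules out every smaller constant for $k^{1+o(1)}$ groups. The lower bound is unconditional. It also applies to any one-pass algorithm that outputs a partition and retains $(1+o(1))\log_2k$ bits per point read, whether or not it works by merging.

We also determine the order of the tradeoff beyond this range. With about $k^A$ groups, for an integer A, the best ratio lies between $1+0.38/\sqrt A$ and $1+4/\sqrt A$ (Theorems 2 and 3).

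The answer to the second question is no. For every κ > k, the partition of minimum service cost can have ratio close to $2+\sqrt2\approx3.41$ (Theorem 4). In the worst case, then, our one-pass sketch is better than an exact offline solution of κ-means. The new idea is to estimate, for each point, the expected vector from its facility to the point, and to move the point outward by half of that vector before assigning it.

### 1.2 Previous Work

Summaries made of weighted centers of mass were popularized by BIRCH, due to Zhang, Ramakrishnan, and Livny [24]. Guha, Meyerson, Mishra, Motwani, and O'Callaghan [17] analyzed two-stage clustering for k-median, and Ailon, Jaiswal, and Monteleoni [2] did so for k-means. Charikar, O'Callaghan, and Panigrahy [9] based a streaming algorithm on Meyerson's online facility location [20]. This approach was developed further in [6, 22]. For metric k-median, Braverman, Lang, Levin, and Rudoy [5] obtained service ratio 2+ε and proved a lower bound of 2. All of these analyses bound the service cost first and then lose a further factor in the second stage.

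Charikar, Chekuri, Feder, and Motwani [8] introduced incremental clustering by irrevocable merges. Fotakis [16] obtained a constant ratio for k-median in that model using O(k) clusters. Liberty, Sriharsha, and Sviridenko [18] label points on arrival using extra clusters. Ackerman and Dasgupta [1] asked how many extra clusters are needed to refine a well-separated clustering exactly. We study the approximate version of their question on arbitrary inputs.

If only k *centers* are wanted, coresets give ratio 1+ε in small space; see Cohen-Addad, Wang, Woodruff, and Zhou [11]. A second pass is then needed to assign the points to clusters. Dexter, Drineas, Woodruff, and Yasuda [12] studied streaming algorithms that must output the assignment. For turnstile streams they gave an upper bound of $\tilde O(n/\varepsilon^2+dk/\varepsilon)$ bits and a lower bound of $\tilde\Omega(n/\varepsilon)$ bits. They also proved a lower bound of order $n/\varepsilon^2$ when the centers are prescribed. Like them, we force centers by repeating points.

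The BICO algorithm [14] reaches ratio 1+ε with a number of groups exponential in the dimension. After the dimension reduction of Makarychev, Makarychev, and Razenshteyn [19], this number is roughly $k^{O(\varepsilon^{-2}\log(1/\varepsilon))}\log n$. Theorem 3 removes the logarithm from the exponent by running the recursive refinement of Feldman, Schmidt, and Sohler [13] online.

Our subroutines adapt known methods. The first combines Meyerson's sampling rule with the weight doubling used for geometric and online set cover [7, 3]. It must tolerate adaptive queries, an issue studied for Meyerson's original rule in [10]. The second is a binary version of the tree forecasters of Peng [21] and of Fishelson, Golowich, Mohri, and Schneider [15]. Averaging iterates in place of solving a fixed-point equation is as in [23]. The constant 3 was suggested by Ball's Markov type inequality [4], applied to the three-step walk from a point to its facility, to another point of that facility, and to that point's center. Our proofs do not use that inequality.

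## 2 Algorithm and Theory

The points lie in $\{0,\dots,\Delta\}^d$, and k ≥ 2. The parameters n, d, Δ are known, and we put $\lambda=\log(nd\Delta)$. The stream is arbitrary but is fixed before the algorithm makes its random choices. We use unit-cost real arithmetic and count memory in stored points.

We write |·| for Euclidean length. For vector-valued functions F and F′ on a weighted multiset of points, ⟨F,F′⟩ is the weighted sum of their pointwise inner products, and ‖F‖² = ⟨F,F⟩. We write x for the identity function.

Take any partition of such a multiset and any set C of centers. Let μ send each point to the center of mass of its part. Let σ send it to its nearest center, and let φ send it to the center nearest to μ. Since φ is constant on each part,

$$\|x-\varphi\|^2=\|x-\mu\|^2+\|\mu-\varphi\|^2\le\|x-\mu\|^2+\|\mu-\sigma\|^2 .$$

Expanding σ−μ = (x−μ)+(σ−x) gives

$$\|x-\varphi\|^2\le\|\sigma-x\|^2+2\Big(\|x-\mu\|^2+\langle x-\mu,\sigma-x\rangle\Big).\tag{2}$$

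For optimal C, the first term is OPT. The parenthesis holds the service cost and a cross term. The estimate in [22] adds twice the service ratio to the batch ratio and has no cross term, but Theorem 4 shows that this term matters for the cost of the partition. Our goal is to make the whole parenthesis at most OPT.

Here is the informal idea. Suppose that points are assigned at random, and let v be the expectation of x−μ at each point. Suppose also that the facilities serve the *displaced* points x+v/2 at least as cheaply as σ does. Expanding both sides of that comparison gives, in expectation,

$$\|x-\mu\|^2+\|v\|^2+\langle v,\sigma-x\rangle\le \mathrm{OPT},$$

which is what we need. The difficulty is that v depends on the assignment, which depends on v. Moreover, μ depends on points that have not yet arrived.

We resolve this with a feedback loop and two subroutines, which are specified in Appendix A.

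- ANCHOR answers each query with a point from a small set of *anchors*. Its total squared error is nearly as small as that of any k fixed centers.
- CELLS places each element of a sequence in h *cells*. When a cell is created, it is given a prediction of its eventual center of mass. The predictions are accurate on average.

Let θ be a small constant times ε, with 1/θ an integer. Set $T=\theta^{-3}$ and $h=\theta^{-2}$.

**Algorithm 1** Streaming k-means with displaced points (data stream, k, θ)

```
 1: Draw a random projection to D = O(log(k/θ)/θ²) dimensions
 2: for each point of the stream do
 3:    Let x be its projection, and set v ← 0
 4:    for t = 1, ..., T do
 5:       a ← ANCHOR(x + v/2)
 6:       s ← the least of 1/√n, 2/√n, 4/√n, ... that is at least |x − a|
 7:       Append x to the copy of CELLS belonging to the pair (a, s)
 8:       Let p̄ be the average of the predictions of the h cells returned
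 9:       v ← (1 − θ)v + θ(x − p̄)
10:    Pick one of the Th cells returned in lines 4-9 uniformly at random
11:    Add the original point to the group named by that cell
12: Run a batch k-means algorithm on the weighted facilities
```

The proofs of the following theorems are in the appendices.

**Theorem 1.** *Fix ε > 0. Algorithm 1 creates $O_\varepsilon(k\lambda^7)$ groups and stores $O_\varepsilon(k\lambda^7)$ points. With probability at least 1−ε, its partition Π into groups satisfies*

$$\mathrm{val}(\Pi)\le(3+\varepsilon)\,\mathrm{OPT}.$$

*The time before the batch step is $O_\varepsilon\big(n(k+d)+k^{O_\varepsilon(1)}\big)\cdot\lambda^{O(1)}$.*

No groups are merged before the last line. Each point therefore receives a permanent label of $\log_2k+O_\varepsilon(\log\lambda)$ bits on arrival, and the final clustering is a table from labels to clusters.

For the lower bound, define

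$$\rho^*(A)=\sup_{0<u<1}\frac{1-Au^3}{1-u}\qquad(A\ge1).$$

**Theorem 2.** *Fix A ≥ 1, γ > 0, and $1\le\rho<\rho^*(A)$. For infinitely many k and every integer $m\ge k^{A+1}$, there is a distribution on streams with n = O(km), d ≤ k, and Δ = O(1) on which each of the following algorithms outputs a k-clustering of cost at most ρ·OPT with probability at most γ:*

*(i) any merging algorithm with at most $k^A$ groups, even with unlimited time and side memory;*

*(ii) any one-pass algorithm whose state after the first m points, including everything it has written out, fits in $m(A\log_2k+1)$ bits.*

*The algorithms may be randomized.*

At A = 1 the fraction equals $1+u+u^2$, so $\rho^*(1)=3$. For fixed u it is continuous in A, so every ρ < 3 is ruled out for some A > 1. Taking $m=\lceil k^{A+1}\rceil$ gives hard streams with λ = O(log k). On these streams, k·polylog(k) groups achieve 3+ε, while $k^{1+o(1)}$ groups cannot achieve 3−ε.

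## 3 Additional Facilities

Taking $u=1/\sqrt{3A}$ shows that $\rho^*(A)\ge1+0.38/\sqrt A$. This is the correct order.

**Theorem 3.** *Fix an integer A ≥ 1 and ε > 0. There is a polynomial-time one-pass merging algorithm with $O_{A,\varepsilon}\big((k\lambda^5)^A\big)$ groups and stored points such that, with probability at least 1−ε,*

$$\mathrm{val}(\Pi)\le\Big(1+\frac2{\sqrt A}+\frac2A+\varepsilon\Big)\mathrm{OPT}.$$

Additional facilities need not help if they are spent only on lowering the service cost.

**Theorem 4.** *For every ε > 0, all sufficiently large k, and every κ > k, there is a weighted point set whose minimum-cost partition into κ groups is unique and has value at least $(2+\sqrt2-\varepsilon)\mathrm{OPT}$.*

## 4 Discussion of Results

The upper bounds apply to the returned centers as well as to the partition, because reassigning points to their nearest centers can only lower the cost. The lower bounds concern the partition only, which is why they are consistent with coreset results.

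We have not optimized the powers of λ, and the hidden constants in Theorem 1 are exponential in poly(1/ε). We make no claim about practical speed. The exact ratio for A > 1 remains open, since Theorems 2 and 3 determine its excess over 1 only up to a constant factor.

## A Proof of Theorem 1

We use one external result.

**Dimension reduction** ([19], Theorem 1.3). *Fix a finite Euclidean point set and 0 < θ < 1/4. Project it orthogonally onto a random subspace of dimension $D=O(\theta^{-2}\log(k/\theta))$ and scale by $\sqrt{d/D}$. With probability at least 1−θ, the cost of every partition into at most k parts is preserved within a factor 1+θ.*

If d ≤ D, we skip the projection and set D = d. Fix a projection with the stated property. From now on, all points are projected points, and they have length at most dΔ. Let C be the centers of mass of an optimal clustering of the projected points. Let σ send each point to its nearest center in C, and let G² be the optimum cost.

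While the stream has shown at most k distinct points, we run the algorithm as usual but place each point in a group with its duplicates instead. This adds k groups and handles the case OPT = 0. It cannot hurt the bounds below, since each such group can be sent to its nearest center. We may thus assume that there are more than k distinct integer points. Then OPT ≥ 1/2, and so G² ≥ 1/4.

If the memory or time bound is ever exceeded, we abort and count the run as a failure.

### A.1 The anchors

**Lemma 1.** *Let 0 < ζ ≤ 1/10 and N ≥ max(k, D, 1/ζ). There is a randomized procedure ANCHOR that answers at most N queries $y_i\in\mathbb R^D$, each of length at most N, with points $a_i$. Queries may depend on earlier answers. Fix a set C of at most k points of length at most N, and put $U=1/N+\sum_i\mathrm{dist}(y_i,C)^2$. With probability at least 1−1/N:*

*(a) $\sum_i|y_i-a_i|^2\le(1+\zeta)U$;*

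*(b) $\max_i|y_i-a_i|^2\le\zeta U$;*

*(c) the procedure stores $S=O_\zeta(kD^2\log^3N)$ points, which include all its answers. It takes time O(DS) per query, plus $\zeta^{-O(D)}S^{O(1)}$ in total.*

*Proof.* Put ξ = ζ/25. For each power of two r, let $\Gamma_r=(\xi r/\sqrt D)\mathbb Z^D$. Every point is within ξr/2 of this grid. By a volume comparison, a ball of radius r contains at most $B=(5/\xi)^D$ of its points. Each point z of each grid has a weight w(z), initially 1/(2B), and different grids have separate weights. Set

$$M=2\big(k(3\log_2N+2)\log_2(4B)+\ln(3N)\big),\qquad Q=\lceil M/\xi\rceil .$$

Let L be a sufficiently large integer of order D log N. Start with the anchor set K = {0} and the facility cost f = ξ/(MN).

On a query y, measure δ = dist(y,K). If $\delta>N^{-2}$, then with probability min(1, δ²/f) perform the following *update*.

1. Let r be the power of two with r/2 < δ ≤ r. Let ŷ be the point of $\Gamma_r$ nearest to y, and let $Z=\{z\in\Gamma_r:|z-\hat y|\le\delta-\xi r\}$.
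2. If w(Z) ≤ 1, run L independent trials and then double all weights in Z. A trial selects z ∈ Z with probability w(z), selects nothing with the remaining probability, and adds its selection to K.
3. Add y to K.

Whether or not an update occurs, answer with the point of K now nearest to y. After every Q updates a *phase* ends and f doubles.

Since δ ≤ N, at most $3\log_2N+2$ values of r occur. We consider three events, each of which fails with probability at most 1/(3N). We use the fact that a nonnegative supermartingale starting at a value at most 1 ever reaches t with probability at most 1/t.

*The test in step 2 always passes.* A possible set Z is determined by r, ŷ, and its cardinality, so there are $N^{O(D)}$ possible sets. Fix one of them, Z\*, and let ω be the weight added to it so far. An update that adds weight ω′ to Z\* selects no point of Z\* with probability $(1-\omega')^L\le e^{-L\omega'}$. Hence $e^{L\omega}\mathbf 1[Z^*\cap K=\emptyset]$ is a supermartingale. By a union bound, except with probability $N^{O(D)}e^{-L/2}\le1/(3N)$, every possible set disjoint from K always has added weight below 1/2. Its total weight is then at most 1. The set Z in step 1 is disjoint from K, because its points are within δ−ξr/2 of y.

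*Misses are cheap.* Let $q_i$ be the conditional probability of an update at query i. Call a query a *miss* if $\delta>N^{-2}$ and some c ∈ C has |y−c| ≤ (1−4ξ)δ. In that case |y−c| ≤ δ−2ξr, so the point of $\Gamma_r$ nearest to c lies in Z. On the first event, an update at this query doubles the weight of that grid point.

A weight is doubled only while it is at most 1, and hence at most $\log_2(4B)$ times. So the number Y of updates at misses is at most $k(3\log_2N+2)\log_2(4B)$. The running value of $2^{-Y}\exp(\frac12\sum_{\text{misses}}q_i)$ is a supermartingale, because $1-q/2\le e^{-q/2}$. Our second event is that it stays below 3N. This gives

$$\sum_{\text{misses}}q_i\le M .$$

*Every completed phase has $\sum q_i\ge Q/2$.* Within a phase, $2^{\#\text{updates}}\exp(-\sum q_i)$ is a supermartingale. A given phase therefore violates the claim with probability at most $(\sqrt e/2)^Q\le1/(3N^2)$. There are at most N completed phases.

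Assume all three events, and let f now denote the final facility cost. Suppose some phase was completed. The last such phase had facility cost f/2, and its queries that were not misses have $\sum q_i\ge Q/2-M\ge Q/4$. Each of these queries has

$$q_i\le\frac{2\,\mathrm{dist}(y_i,C)^2}{(1-4\xi)^2f}\le\frac{4\,\mathrm{dist}(y_i,C)^2}f .$$

Thus f ≤ 16U/Q, and so fM ≤ 16ξU. By the initial choice of f, this last inequality also holds if no phase was completed.

Queries with $\delta\le N^{-2}$ cost at most $N^{-4}$ each and at most 1/N in total. Every other query costs at most $fq_i$: it costs zero after an update, and otherwise it costs δ², which is then $q_i$ times the current facility cost. This proves (b), and it shows that the misses cost at most fM in total. Each remaining query costs at most $(1-4\xi)^{-2}\mathrm{dist}(y_i,C)^2$. The total is at most (1+9ξ+16ξ)U, which proves (a).

Since U = O(N³), there are O(log N) phases. Each adds at most Q(L+1) anchors, which gives the bound S. We do not store the weights. We record (r, ŷ, δ) for each doubling and recompute a weight from this list when it is needed. A trial is carried out by enumerating the at most B points of Z. This proves (c). □

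### A.2 The cells

**Lemma 2.** *There is a deterministic procedure CELLS that reads a sequence $z_1,\dots,z_m$ of unknown length and places each element, on arrival, in one cell at each of h levels. When a cell V is created, it receives a prediction $p_V$ that is an average of elements read so far. Let $\mu_V$ be the final center of mass of V. If all elements are within distance s of a point a, then*

$$\sum_V|V|\,|\mu_V-p_V|^2\le24ms^2,$$

*where the sum runs over all levels. The number of cells and the number of stored points are $O_h(\log(2m))$.*

*Proof.* The first $2^h$ elements form singleton cells at every level, with exact predictions. For i ≥ h and 0 ≤ ℓ < h, the cells of level ℓ divide the positions in $(2^i,2^{i+1}]$ into intervals of length $2^{i-\ell}$. A cell that begins just after position u predicts the mean of the elements at positions $(u-2^\nu,u]$, where $2^\nu$ is the largest power of two dividing u. It suffices to store the sums over the blocks in the binary decomposition of the current prefix.

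Call the dyadic interval of twice the length that contains a cell its *parent*. A cell that is the right half of its parent predicts the mean of the left half. All cells of level 0 are of this kind. A cell that is a left half has the same prediction as its parent.

For the analysis, pad the sequence with copies of a until its length is a power of two. Ignore the initial singletons, whose error is zero. For the padded sequence, let $E_\ell$ be the sum of $|V||\mu_V-p_V|^2$ over level ℓ. Let $H_\ell$ be the sum of $|V||\mu_V-\mu_{\text{parent}}|^2$ over that level. The variance decomposition over the dyadic tree gives

$$\sum_\ell H_\ell\le\sum_i|z_i-a|^2\le ms^2 .$$

We have $E_0=4H_0$. Next let V be a cell of level ℓ−1 with error $e=\mu_V-p_V$, and let its left and right halves have means $\mu_V+w$ and $\mu_V-w$. The halves contribute

$$\tfrac{|V|}2\big(|e+w|^2+4|w|^2\big)\le|V|\big(\tfrac34|e|^2+\tfrac72|w|^2\big)$$

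to $E_\ell$. Thus $E_\ell\le\frac34E_{\ell-1}+4H_\ell$, and summing gives $\sum_\ell E_\ell\le16ms^2$.

Padding does not affect the completed cells. Level ℓ has at most one incomplete cell, with at most $m2^{-\ell}$ elements and error of length at most 2s. These cells add at most $8ms^2$. □

### A.3 The effect of the displacement

Algorithm 1 runs ANCHOR with $\zeta=\theta^6$ and $N=nd\Delta/\theta^6$. Predictions are averages of data points, so |v| ≤ 2dΔ throughout and Lemma 1 applies. Assume its conclusions for the set C.

We first analyze the fractional assignment that precedes line 10. Split each point into Th pieces of weight 1/(Th), one for each round t and level ℓ. The cells partition the pieces. On a piece, let v, a, and y = x+v/2 be the values in line 5 of its round. Let p and μ be the prediction and the final center of mass of its cell. All norms and inner products are now taken over the pieces. Put

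$$g=\sigma-x,\qquad W=\|x-\mu\|^2,\qquad R=\|x-a\|,\qquad\Lambda=R+G,$$

so that ‖g‖ = G. The anchor is constant on each cell, and hence

$$R^2=W+\|\mu-a\|^2.\tag{3}$$

In line 6 we have s² ≤ 4|x−a|²+1/n. Summing Lemma 2 over the copies of CELLS gives ‖μ−p‖² ≤ (96R²+24)/h. Since G² ≥ 1/4, for θ ≤ 1/10 we obtain

$$\|\mu-p\|\le10\theta\Lambda,\qquad\|x-p\|\le2\Lambda.\tag{4}$$

The next lemma says that v behaves like the mean of x−p at each point.

**Lemma 3.** *We have*

$$\|v\|\le2\Lambda,\qquad|\langle x-p-v,\,g\rangle|\le2\theta\Lambda^2,\qquad\langle v,x-p\rangle\ge\|v\|^2-8\theta\Lambda^2 .$$

*Proof.* Let $e=x-\bar p$, the average of x−p over the levels of a round. Then ‖e‖ ≤ ‖x−p‖ ≤ 2Λ. Since v and g do not depend on the level, we may replace x−p by e in both inner products.

Fix a point. We have $v_1=0$ and $v_{t+1}=v_t+\theta(e_t-v_t)$. Convexity gives $|v_{t+1}|^2\le(1-\theta)|v_t|^2+\theta|e_t|^2$, and therefore

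$$|v_{T+1}|^2+\theta\sum_{t\le T}|v_t|^2\le\theta\sum_{t\le T}|e_t|^2 .$$

This proves ‖v‖ ≤ ‖e‖. It also gives

$$\Big|\frac1T\sum_t(e_t-v_t)\Big|^2=\frac{|v_{T+1}|^2}{\theta^2T^2}\le\frac{\theta^2}T\sum_t|e_t|^2 .$$

The vector g is the same in all rounds of a point, so Cauchy–Schwarz yields |⟨e−v,g⟩| ≤ θ‖e‖G. Finally,

$$0\le|v_{T+1}|^2=\sum_t\big(2\theta\,v_t\cdot(e_t-v_t)+\theta^2|e_t-v_t|^2\big).$$

Summing over the points gives $\langle v,e-v\rangle\ge-\frac\theta2\|e-v\|^2\ge-2\theta\|e\|^2$. □

**Lemma 4.** *If θ is below an absolute constant, then Λ = O(G) and*

$$W+\langle x-\mu,g\rangle\le(1+O(\theta))G^2 .$$

*Proof.* We have $U\le T(\|y-\sigma\|^2+\theta G^2)$ and ‖y−σ‖ = ‖v/2−g‖ ≤ 2Λ. Lemma 1(a) therefore gives ‖y−a‖² ≤ ‖y−σ‖²+O(θ)Λ². Expanding both sides and cancelling ‖v‖²/4, we get

$$R^2+\langle v,x-a\rangle+\langle v,g\rangle\le G^2+O(\theta)\Lambda^2.\tag{5}$$

Write x−a = (x−p)+(p−μ)+(μ−a). By Lemma 3 and (4),

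$$\langle v,x-a\rangle\ge\|v\|^2-\|v\|\,\|\mu-a\|-O(\theta)\Lambda^2\ge\tfrac12\|v\|^2-\tfrac12\|\mu-a\|^2-O(\theta)\Lambda^2 .$$

Substituting this and (3) into (5) gives

$$W+\tfrac12\|\mu-a\|^2+\tfrac12\|v\|^2+\langle v,g\rangle\le G^2+O(\theta)\Lambda^2.\tag{6}$$

Since $\frac12\|v\|^2+\langle v,g\rangle\ge-\frac12G^2$, it follows from (3) and (6) that R² ≤ 3G²+O(θ)(R+G)². For small θ this forces Λ = O(G).

Dropping the two nonnegative middle terms of (6) now gives W+⟨v,g⟩ ≤ (1+O(θ))G². By (4) and Lemma 3, ⟨x−μ,g⟩ differs from ⟨v,g⟩ by O(θ)G². □

Send each cell to the center φ ∈ C nearest to its μ. Applying (2) to the pieces and using Lemma 4, we conclude that

$$\|x-\varphi\|^2\le(3+O(\theta))G^2.\tag{7}$$

### A.4 Rounding and resources

We first bound the distance from a piece to the center of mass of its cell. Let β be the maximum of |y−a| over all rounds. Lemma 1(b) gives β² ≤ ζU = O(θ³)G².

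We claim that |v| ≤ 2β in every round, which implies |x−a| ≤ 2β. The claim is clear in the first round of each point. Suppose it holds up to and including the current round. The current predictions are averages of points appended with the same anchor a, so $|\bar p-a|\le2\beta$. Line 9 replaces v by

$$(1-\tfrac32\theta)v+\theta\big((y-a)-(\bar p-a)\big),$$

whose length is at most $(1-\frac32\theta)2\beta+3\theta\beta=2\beta$. This proves the claim. It follows that |x−μ| ≤ 4β on every piece.

The choices in line 10 do not affect ANCHOR or CELLS. Condition on the runs of those procedures. The costs |x−φ|² of the chosen pieces are then independent, and the expectation of their sum is the left side of (7).

On every piece, |g| ≤ |x−φ| ≤ |g|+2|x−μ|. Hence

$$0\le|x-\varphi|^2-|g|^2\le16\beta\,(|g|+|x-\mu|).$$

The variance of the sum is therefore at most 512β²(G²+W) = O(θ³)G⁴. By Chebyshev's inequality, the sum is at most (3+O(θ))G² with probability 1−O(θ).

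All points of a group are sent to the same center, so this defines a merging of the groups into at most k clusters. By dimension reduction, its cost in the original space is at most (3+O(θ))OPT. The total failure probability is O(θ). Taking θ to be a small enough multiple of ε gives the stated guarantee.

There are $O_\varepsilon(k\lambda^5)$ anchors, O(λ) values of s per anchor, and $O_\varepsilon(\lambda)$ cells per pair (a,s). This gives $O_\varepsilon(k\lambda^7)$ groups, each stored as a count and a sum. The projection is stored as D further vectors. Projecting a point takes time O(dD), and the rest of the time bound follows from Lemma 1(c). □

## B Proof of Theorem 2

Logarithms in this section have base two. Choose a rational u ∈ (0,1) and η ∈ (0,1/2) such that, with p = u²,

$$1-u(Ap+\eta)-\eta>\rho(1-u).\tag{8}$$

This is possible because ρ < ρ\*(A). Since ρ ≥ 1, we have Ap+η < 1. Fix integers b and j = pb with j > 2/(γη²). Let q be any sufficiently large integer, and put $k=q^j$.

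**The stream.** Draw a uniformly random array $X\in[q]^{m\times b}$. Each row $(X_1,\dots,X_b)$ gives the point $(e_{X_1},\dots,e_{X_b})\in(\mathbb R^q)^b$, where the $e_i$ are the standard basis vectors. These m points arrive first.

Independently, draw a uniformly random set J ⊂ [b] of size j. For each $z\in[q]^J$, let $c_z$ equal $e_{z_i}/u$ in each block i ∈ J and zero in the other blocks. The stream continues with $w=\lceil6bm/\eta^2\rceil$ copies of each of these k points, in a fixed order. Multiplying all coordinates by the numerator of u makes them bounded integers and changes no ratio.

All points have squared length b. If the row of x agrees with z on a fraction α of the positions in J, then

$$|x-c_z|^2=2b(1-u\alpha).$$

Every row agrees entirely with some z, so OPT ≤ 2bm(1−u).

We first show that a good clustering must reveal many entries of X.

**Lemma 5.** *The clusters of any k-clustering of cost at most ρ·OPT can be named bijectively by the strings $z\in[q]^J$ with the following property. If we guess each row on J by the name of its cluster, then more than a fraction Ap+η of the mj guessed entries are correct.*

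*Proof.* Since ρ < 3, the cost is at most 6bm. For each z, some copy of $c_z$ is therefore within η of the center of mass of its cluster. Distinct points $c_z$ are at least $\sqrt2>2\eta$ apart. This identifies k distinct clusters, which must be all of the clusters, and we name them accordingly.

A point x among the first m that lies in cluster z pays at least

$$|x-c_z|^2-2\eta|x-c_z|\ge|x-c_z|^2-2\eta b,$$

because $|x-c_z|\le\sqrt{2b}\le b$. If $\bar\alpha$ is the overall fraction of correct entries, the cost is thus at least $2bm(1-u\bar\alpha-\eta)$. The cost is also at most 2bmρ(1−u), so (8) gives $\bar\alpha>Ap+\eta$. □

Suppose that the algorithm succeeds with probability greater than γ. Fix its random choices so that this remains true.

Define the *summary* of X as follows. In case (i), it is the partition of the first m indices into groups at time m. In case (ii), it is the state at that time. In both cases it does not depend on J, and it takes at most $k^{Am}2^m$ values.

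Given the summary and J, the array of guesses in Lemma 5 takes at most $2^m$ values. In case (i), the guesses are determined by a map from groups to names, and there are at most $k^{k^A}\le2^m$ such maps. In case (ii), the output is already determined, and there are at most $k!\le2^m$ ways to name its clusters.

At least a fraction γ/2 of the arrays lead to success for at least a fraction γ/2 of the sets J. Classify these arrays by their summary and by the family of sets J on which they succeed. There are at most $2^{2^b}$ such families. Since $\log k=pb\log q$ and m is large, some class 𝒳 satisfies

$$\log|\mathcal X|\ge mb\log q-Am\log k-m-2^b-\log(2/\gamma)\ge(1-Ap)\,mb\log q-2m .$$

Let 𝒥 be its family of successful sets.

Now let X be uniform on 𝒳. Let $h_i\in[0,1]$ be the entropy of column i conditioned on all earlier columns, divided by m log q. By the chain rule, the average of the $h_i$ is at least 1−Ap−2/log q.

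For a uniformly random J, the average of $h_i$ over J has variance at most 1/(4j). It therefore falls more than η/2 below its mean with probability at most 1/(jη²) < γ/2. So this does not happen for some J ∈ 𝒥. Conditioning on fewer columns cannot decrease entropy, and hence the columns in this J satisfy

$$H(X_J)\ge m\log q\sum_{i\in J}h_i\ge\Big(1-Ap-\frac\eta2-\frac2{\log q}\Big)mj\log q .$$

On the other hand, every array in 𝒳 succeeds on J and has the same summary. We can specify $X_J$ by giving the guesses, the set of positions where they are correct, and the remaining entries. By Lemma 5, the number of possibilities is at most $2^m\cdot2^{mj}\cdot q^{(1-Ap-\eta)mj}$. Therefore

$$H(X_J)\le\Big(1-Ap-\eta+\frac2{\log q}\Big)mj\log q .$$

The two bounds contradict each other once log q > 8/η. □

## C Proof of Theorem 3

We use the projection, the treatment of duplicates, and the notation C, σ, G from the start of Appendix A. All points now have unit weight. Set ζ = θ/A and N = ndΔ/ζ.

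Let $\Pi_0$ consist of a single group. For each i < A, every group of $\Pi_i$ runs its own independent copy of ANCHOR on its points, without displacement. Splitting each group according to the answers gives $\Pi_{i+1}$. An arriving point passes through all A levels at once, and the output is $\Pi_A$. Lemma 1(c) gives the bounds on groups, memory, and time.

Let $W_i=\mathrm{cost}(\Pi_i)$. Let $W_i'\le W_i$ be the cost after each group of $\Pi_i$ is split according to σ. In particular, $W_0'\le G^2$.

Condition on the random choices that produce $\Pi_i$. For each of its groups, apply Lemma 1 with the centers of mass of the group's at most k parts as the fixed comparison set. There are at most nA copies in all. So with probability at least 1−θ, for every i < A,

$$W_{i+1}\le(1+\zeta)(W_i'+n/N).$$

We have n/N ≤ 4ζG² and Aζ = θ. By induction, $W_i=O(G^2)$ for i ≥ 1, and so $W_{i+1}\le W_i'+O(\zeta)G^2$. Telescoping gives

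$$\sum_{i=1}^A(W_i-W_i')\le(1+O(\theta))G^2 .$$

Choose a level i at which $\Phi=W_i-W_i'$ is at most (1+O(θ))G²/A. Let μ and μ′ be the centers of mass in $\Pi_i$ and in its refinement by σ. Then ‖μ′−μ‖² = ⟨μ′−μ, x−μ⟩ = Φ.

The parenthesis in (2) equals ⟨x−μ, σ−μ⟩. Since σ−μ is constant on each refined part,

$$\langle x-\mu,\sigma-\mu\rangle=\langle\mu'-\mu,\sigma-\mu\rangle=\Phi+\langle\mu'-\mu,\sigma-x\rangle\le\Phi+G\sqrt\Phi .$$

By (2), the groups of $\Pi_i$ can be merged into at most k clusters of cost at most $(1+2/\sqrt A+2/A+O(\theta))G^2$. These clusters are also unions of groups of $\Pi_A$. Dimension reduction transfers the bound to the original space. □

## D Proof of Theorem 4

Put r = κ−k, and let τ > 1 be close to 1. Take orthonormal vectors $e_1,\dots,e_r,e'_1,\dots,e'_k$. There are rk *light* points $\tau e_i+e'_j$ of weight one, and we call i the row of such a point. There are also k *heavy* points $\sqrt2\,e'_j$ of weight w. Since there are finitely many partitions, it suffices to compare their costs in the limit w → ∞.

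A partition of finite limiting cost keeps the heavy points apart. This leaves at most r groups made only of light points. A light point grouped with a heavy point pays at least τ² > 1 in the limit.

Two light points have squared distance 2 if they share a row, and more otherwise. The cost of a group of t light points is 1/t times the sum of their pairwise squared distances. It is therefore at least t−1, with equality only if the group lies within one row.

The limiting cost is thus at least rk−r. Equality holds only when the groups are the r rows and the k heavy points. For large w, this partition is the unique optimum.

To merge it into k clusters at finite limiting cost, each row must join one heavy point. The row then pays $k(\tau^2+3)-2\sqrt2$. In comparison, sending each point $\tau e_i+e'_j$ to $\sqrt2\,e'_j$ costs $k(\tau^2+(\sqrt2-1)^2)$ per row. As k → ∞ and τ → 1, the ratio of these two quantities tends to

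$$\frac4{4-2\sqrt2}=2+\sqrt2 .\qquad\square$$
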